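\documentclass[12pt]{amsart}

\usepackage{a4}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\B{\mathbf{B}}
\def\P{\mathbf{P}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\K{\mathbf{K}}
\def\Q{\mathcal{Q}}
\def\T{\mathcal{T}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\bc{\mathbf{c}}
\def\be{\mathbf{e}}
\def\bh{\mathbf{h}}
\def\bmon{\mathbf{m}}
\def\bp{\mathbf{p}}
\def\bu{\mathbf{u}}
\def\bw{\mathbf{w}}
\def\bth{\boldsymbol{\theta}}

\title[The order of the second relaxation]{The order of the second relaxation in semi-infinite polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

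\begin{document}

\begin{abstract}
Lasserre's algorithm for the problem
\[f^*:=\inf_{\x\in\X}\:\{f(\x): g(\x,\y)\leq 0,\:\forall\y\in\Y_\x\}\]
with polynomial data has two stages. The first computes a polynomial $\Phi_d$ of degree at most $2d$ that majorizes $\max\{g(\x,\y):\y\in\Y_\x\}$. The second minimizes $f$ subject to $\Phi_d\leq\epsilon$ by a moment relaxation of order $t\geq d$. Convergence is known when $t\to\infty$ before $d\to\infty$. We ask how large $t$ has to be in terms of $d$. We prove that $t/(d\log d)\to\infty$ is enough, in every dimension and with no constraint qualification, although $\Phi_d$ may be as large as $d^{\,n-O(1)}$ on $\X\subset\R^n$. If $d\leq t^{1-\gamma}$ and $\X$ lies inside the bounding set, the second stage has error $O(\log^4t/t^2)$ uniformly in $d$, after a change of $\epsilon$ by any prescribed power of $1/t$. This extends the optimal rate recently found for fixed constraints to a constraint whose degree is almost the order of the relaxation. When the inner constraints do not involve $\x$, the condition $t-d\to\infty$ suffices. In general it does not, and if nearly optimal $\Phi_d$ are allowed, a rule valid for all problems must have $t/d\to\infty$.
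\end{abstract}

\maketitle

\section{Introduction}

Let $f$ and $g$ be polynomials, and let $\X\subset\R^n$ and $\Y_\x\subset\R^{n'}$ be compact basic semi-algebraic sets. This paper is about the semi-infinite program
\[\P:\qquad f^*:=\inf_{\x\in\X}\{f(\x):\Phi(\x)\leq0\},\qquad \Phi(\x):=\max_{\y\in\Y_\x}g(\x,\y).\]
Lasserre \cite{lass-sip} proposed to solve $\P$ without discretizing $\Y_\x$. A first semidefinite program, taken from the ``joint+marginal'' method \cite{lass-param}, produces a polynomial $\Phi_d\geq\Phi$ of degree at most $2d$, with $\Phi_d\to\Phi$ in $L_1$. Then
\begin{equation}\label{surrogate}
f^\epsilon_d:=\min_{\x\in\X}\{f(\x):\Phi_d(\x)\leq\epsilon\}
\end{equation}
is replaced by its moment relaxation \cite{las01} of some order $t\geq d$. The value $f^\epsilon_{dt}$ of this relaxation is the number that one actually computes. The same two stages are used for min-max and bilevel problems \cite{minmax,jllp}. Other semidefinite approaches to $\P$ use exchange methods \cite{wg,hn} or a single hierarchy \cite{bach,hkn}.

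The analysis in \cite{lass-sip} concerns an iterated limit: first $t\to\infty$, then $d\to\infty$. Rates for programs like the first stage are studied in \cite{stl}. We ask about the second stage: {\it how large must $t$ be, as a function of $d$, for $f^\epsilon_{dt}$ to have the right limit?} We know of no earlier bound.

The effective versions of Putinar's theorem do not give one. Those of \cite{bm,hkvz} involve a \L ojasiewicz exponent and constant of the constraints, which are not known for $\epsilon-\Phi_d$. The best result, due to Blomenhofer et al.\ \cite{blom} and to Zhao and Gan \cite{zg}, is that the worst-case error at order $t$ is $\Theta(\log^4t/t^2)$. Its constant depends in an unspecified way on the constraints, which are held fixed, and convergence is not uniform even over quadratic constraints in one variable \cite{hlm}. In (\ref{surrogate}) the degree of the constraint grows. So may its size, since an $L_1$ bound allows high narrow peaks. In \S\ref{examples} the optimal $\Phi_d$ has such peaks, and they are shaped like a form that is not a sum of squares.

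\subsection*{Contribution.}
Let $v(\epsilon):=\inf\{f(\x):\x\in\X,\ \Phi(\x)\leq\epsilon\}$, so that $v(0)=f^*$. The right limit $v(\epsilon^+)$ equals $v(\epsilon)$ for all but finitely many $\epsilon$, and for every $\epsilon$ if $\Phi$ is continuous. We prove the following.

\begin{itemize}
\item With no regularity assumption on $\X$, $\Y_\x$ or $\Phi$,
\[f^\epsilon_d\ \geq\ f^\epsilon_{dt}\ \geq\ v(\epsilon^+)-C\,\frac{(d+\log t)^2\log^2t}{t^2},\]
where $C$ does not depend on $d$ or $t$ (Theorem \ref{main}). So the iterated limit can be replaced by any diagonal with $t/(d\log d)\to\infty$ (Corollary \ref{diagonal}).

\item If $\X$ lies in the interior of the bounding set and $d\leq t^{1-\gamma}$, then $f^\epsilon_{dt}\geq f_d^{\epsilon+\delta}-C\log^4t/t^2$, where $\delta$ is any prescribed power of $1/t$ (Theorem \ref{rate}). The upper bound of \cite{blom,zg} is the special case of a constant $g$, and their lower bound shows that the rate is optimal.

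\item If the inner constraints do not involve $\x$, then $t-d\to\infty$ suffices (Lemma \ref{fixed}). In general it does not: the limit can be wrong for $t=d+c\log d$. For nearly optimal $\Phi_d$ it can be wrong for $t=\kappa d$, with any prescribed $\kappa$ (Theorem \ref{lower}). Hence Corollary \ref{diagonal} is sharp up to the factor $\log d$.
\end{itemize}

Our proof shares its outline with that of \cite{zg}. One starts from a Krivine--Stengle certificate, removes products of constraints with a rational function in the manner of Newman, and finishes with a Chebyshev polynomial. Lemmas \ref{products} and \ref{cheb} are variants of the last two steps. The first step of \cite{zg} needs bounded degree, and we replace it by two new ones. Lemma \ref{descent} eliminates $\y$ from the certificate of the first stage. This is a form of the ``weak existence'' of \cite{lpr}, and its point is that the degree grows only linearly. Lemma \ref{average} then bounds the multipliers, about which nothing is known beforehand, by averaging over small translations.

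\section{Notation, definitions and preliminary results}

We write $\R[\x]_k$ for the polynomials of degree at most $k$, and $\Sigma_k$ for the sums of their squares. For a finite list $\ba=(a_1,\ldots,a_m)$ of polynomials let
\[\Q_k(\ba):=\Big\{\sigma_0+\sum_j\sigma_ja_j\::\:\sigma_j\in\Sigma_k,\ \deg(\sigma_ja_j)\leq2k\Big\}.\]
The cone $\T_k(\ba)$ is defined in the same way from the list of all products $\ba^e$, $e\in\{0,1\}^m$. Orders that are not integers are rounded down. Expressions such as $\ba+\eta$ and $\ba\geq0$ are read entry by entry.

As in \cite{lass-sip} there is a simple bounding set $\B=\{\bth\geq0\}$. It is either the box, with $\bth=(1-x_i^2)_{i\leq n}$, or the ball, with $\bth=(1-\|\x\|^2)$. Its uniform probability measure is $\mu$. For a polynomial $u$, let $\|u\|_\B$ be the maximum of $|u|$ on $\B$, and let $|u|_1$ be the sum of the absolute values of the coefficients. The letters $C,c$ denote positive constants that may change from line to line.

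\subsection*{Polynomial inequalities}
For $u\in\R[\x]_k$, $k\geq1$, and $\x\in\B$, the inequalities of Markov, Nikolskii and Bernstein read
\begin{gather*}
\|\nabla u(\x)\|\leq Ck^2\|u\|_\B,\qquad \|u\|_\B\leq Ck^{2n}\int|u|\,d\mu,\\
|\partial^\beta u(\x)|\leq C_\beta\,k^{|\beta|}\,{\rm dist}(\x,\partial\B)^{-|\beta|/2}\,\|u\|_\B.
\end{gather*}
The Chebyshev polynomial $T_j$ satisfies
\begin{equation}\label{growth}
T_j(1+\zeta^2)\geq T_j(\cosh\zeta)\geq e^{j\zeta}/2,\qquad 0\leq\zeta\leq1.
\end{equation}

\subsection*{Certificates}
By the Markov--Luk\'acs theorem, a univariate polynomial of degree at most $2k$ that is nonnegative on $[\alpha,\beta]$ lies in $\Q_{k+1}(z-\alpha,\beta-z)$. The list $\ba$ is {\it Archimedean} if $R-\|\x\|^2\in\Q_k(\ba)$ for some $R$ and $k$. In that case every polynomial that is positive on $\{\ba\geq0\}$ lies in some $\Q_k(\ba)$, by Putinar's theorem \cite{putinar}. For semi-algebraic choice and the \L ojasiewicz inequality see \cite{bcr}. We also need the Krivine--Stengle theorem with a uniform degree.

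\begin{theorem}[{\cite[Theorem 1.4.2]{lpr}}]\label{psatz}
If a finite polynomial system $\ba\geq0$, $E_1=\cdots=E_l=0$, $w\neq0$ has no real solution, then $w^{2N}+\tau$ lies in the ideal $(E_1,\ldots,E_l)$ for some integer $N\geq0$ and some $\tau\in\T_k(\ba)$. Here $N$ and $k$ are bounded in terms of the number of variables and the number and degrees of the polynomials.
\end{theorem}

The next lemma certifies bounds on $\B$ with a polynomial loss.

\begin{lemma}\label{bounds}
There is $C=C(n)$ with the following property. Let $k\geq1$, $u\in\R[\x]_{2k}$ and $A>(2k)^C\|u\|_\B$. Then:

{\rm (a)} $|u|_1\pm u\in\Q_k(\bth)$.

{\rm (b)} $A\pm u\in\Q_{Ck}(\bth)$.

{\rm (c)} For $t\geq k$ and $r>0$, in the variables $(\x,\xi)\in\R^{2n}$,
\[Ar+u(\x)-u(\xi)\in\Q_{Ck}\big(\bth(\x)+t^{-2},\ \bth(\xi)+t^{-2},\ r^2-\|\x-\xi\|^2\big).\]
\end{lemma}

\begin{proof}
(a) Since $1-x_i^2\in\Q_1(\bth)$, telescoping gives $1-\x^{2\beta}\in\Q_{|\beta|}(\bth)$. Now use $2(1\pm\x^{\alpha+\beta})=(\x^\alpha\pm\x^\beta)^2+(1-\x^{2\alpha})+(1-\x^{2\beta})$.

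(b) Take the space of polynomials of total degree at most $2k$ for the ball, and of degree at most $2k$ in each variable for the box. Let $H$ be the sum of the squares of an $L_2(\mu)$-orthonormal basis of this space. By Lagrange's identity $\|u\|_\B^2H-u^2$ is a sum of squares. Since $\int H\,d\mu\leq(2k+1)^n$, Nikolskii's inequality gives $\|H\|_\B\leq(2k)^C$. For the ball, $H$ is a polynomial in $\|\x\|^2$. For the box, it is a product of univariate sums of squares. So $\|H\|_\B-H\in\Q_{Ck}(\bth)$ by Markov--Luk\'acs, with telescoping in the second case. Hence $A^2-u^2\in\Q_{Ck}(\bth)$. Finally $2A(A\pm u)=(A\pm u)^2+A^2-u^2$.

(c) The set $\{\bth+t^{-2}\geq0\}$ is $\sqrt{1+t^{-2}}\,\B$. On it $|u|\leq e^2\|u\|_\B$, by Chebyshev's inequality on lines through $0$. Markov's inequality and (b), rescaled to this set, give $A^2-\|\nabla u\|^2\in\Q_{Ck}(\bth+t^{-2})$ after increasing $C$. Let $\z=\tau\x+(1-\tau)\xi$ with $\tau\in[0,1]$. The entries of $\bth(\z)-\tau\bth(\x)-(1-\tau)\bth(\xi)$ are sums of squares, and
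\begin{align*}
2Ar\big(Ar+\langle\nabla u(\z),\x-\xi\rangle\big)={}&\|A(\x-\xi)+r\nabla u(\z)\|^2\\
&+A^2(r^2-\|\x-\xi\|^2)+r^2(A^2-\|\nabla u(\z)\|^2).
\end{align*}
So the left side lies in the required cone. Integrate over $\tau$ with a Gauss rule of sufficiently high degree.
\end{proof}

\section{Main result}

Let $\X=\{\bp\geq0\}$ and $\Y_\x=\{\y:\bh(\x,\y)\geq0\}$. As in \cite{lass-sip}, we assume that $\Y_\x\neq\emptyset$ for every $\x\in\B$ and that $\K:=\{(\x,\y):\x\in\B,\ \y\in\Y_\x\}$ is compact. Then $\Phi$ is bounded and upper semicontinuous on $\B$. We include the redundant constraints $\bth$ in the list $\bp$. If $\X\subset{\rm int}\,\B$ has an Archimedean description without them, then by Putinar's theorem including them only shifts the order by a constant.

\begin{defn}
Fix a number $M$. A polynomial $\Phi_d\in\R[\x]_{2d}$ is {\it admissible} if
\begin{equation}\label{first}
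\Phi_d-g\in\Q_d(\bth,\bh)
\end{equation}
and $\int\Phi_d\,d\mu\leq M$. It is {\it optimal} if it minimizes $\int\Phi_d\,d\mu$ subject to (\ref{first}).
\end{defn}

The first stage of the algorithm computes an optimal $\Phi_d$. The minimum does not increase with $d$, so for a suitable $M$ all optimal $\Phi_d$ are admissible. If $(\bth,\bh)$ is Archimedean they converge to $\Phi$ in $L_1(\mu)$ \cite{lass-param}. An admissible $\Phi_d$ majorizes $\Phi$, so it is bounded in $L_1(\mu)$ and
\begin{equation}\label{size}
\|\Phi_d\|_\B\leq Cd^{2n}.
\end{equation}
The second stage computes
\begin{equation}\label{second}
f^\epsilon_{dt}:=\inf\big\{L(f)\::\:L(1)=1,\ L\geq0\mbox{ on }\Q_t(\bp,\epsilon-\Phi_d)\big\},
\end{equation}
where $L$ is a linear functional on $\R[\x]_{2t}$. Following \cite{lass-sip}, we count $\epsilon-\Phi_d$ as having degree $2d$, so its multiplier ranges over $\Sigma_{t-d}$. We always take $t\geq\max(d,2,\deg f)$. By Lemma \ref{bounds}(a) every feasible $L$ has $|L(f)|\leq|f|_1$, and
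\begin{equation}\label{trivial}
-|f|_1\leq f^\epsilon_{dt}\leq f^\epsilon_d.
\end{equation}
We fix $\epsilon$ with $v(\epsilon)<\infty$. Constants may depend on the data, $\epsilon$ and $M$, but never on $d$, $t$ or the choice of $\Phi_d$.

\subsection{Eliminating $\y$}

The certificate (\ref{first}) uses the variables $\y$, which are absent from (\ref{second}). They can be traded for a denominator.

\begin{lemma}\label{descent}
For every $\Delta$ there is $C$ with the following property. Let $\ba\subset\R[\x]$ and $\bb\subset\R[\x,\y]$ be lists whose lengths, degrees and numbers of variables are at most $\Delta$. Suppose that for every $\x$ with $\ba(\x)\geq0$ there is $\y$ with $\bb(\x,\y)\geq0$. If $u\in\R[\x]$ lies in $\Q_k(\bb)$, $k\geq1$, then
\[s^2u\in\T_{Ck}(\ba)\quad\mbox{for some nonzero }s\in\R[\x]_{Ck}.\]
\end{lemma}

\begin{proof}
In this proof ``bounded'' means bounded in terms of $\Delta$. We may assume $u\neq0$.

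Regard the coefficients of $\bb$ as further variables, and choose a semi-algebraic solution $\y(\x)$ of $\bb(\x,\y)\geq0$ wherever one exists. The graph of its $i$-th coordinate is described by sign conditions on finitely many polynomials. Now fix the coefficients of $\bb$, and let $P_i(\x,y_i)$ be the product of those polynomials that do not become identically zero. A graph has empty interior, so $P_i(\x,y_i(\x))=0$. After multiplying each $P_i$ by a power of $y_i$ and by the leading coefficients of the others, we may assume that all $P_i$ have the same degree $D\geq1$ in $y_i$ and the same leading coefficient $\pi(\x)\not\equiv0$. Their total degrees are bounded.

Let $I\subset\R[\x,\y]$ be the ideal of the $P_i$. Let $\bmon$ be the vector of monomials in $\y$ with all exponents less than $D$. These are linearly independent over $\R[\x]$ modulo $I$. Also $\pi y_i\bmon\equiv N_i(\x)\bmon$ modulo $I$, for polynomial matrices $N_i$ of bounded degree. Hence
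\begin{equation}\label{reduce}
w\in\R[\x,\y]_k\quad\Longrightarrow\quad\pi^kw\equiv\tilde w(\x)^T\bmon\pmod I,\qquad\deg\tilde w\leq Ck.
\end{equation}
Write $u=\sum_{j\geq0}b_j\sum_lw_{jl}^2$ with $b_0=1$, and put $G_j(\x):=\sum_l\tilde w_{jl}\tilde w_{jl}^T$. Then
\begin{equation}\label{gram}
\pi^{2k}u\equiv\sum_jb_j\,\bmon^TG_j(\x)\bmon\pmod I.
\end{equation}
The matrices $G_j(\x)$ have bounded size. By the Cauchy--Binet formula their principal minors lie in $\Sigma_{Ck}$.

Next treat the entries of symmetric matrices $G_j$, and a scalar $z$, as indeterminates. By (\ref{reduce}) there are a bounded $k_0$ and a polynomial vector $E(\x,G,z)$ of bounded degree such that
\[\pi^{k_0}\Big(\sum_jb_j\,\bmon^TG_j\bmon-z\Big)\equiv E(\x,G,z)^T\bmon\pmod I.\]
The system
\[\ba\geq0,\quad\mbox{all principal minors of all }G_j\geq0,\quad -z\geq0,\quad E=0,\quad\pi z\neq0\]
has no real solution. Indeed, at a solution, evaluating the last congruence at $\y(\x)$ would give $z=\sum_jb_j\,\bmon^TG_j\bmon\geq0$. So Theorem \ref{psatz} provides a certificate of bounded degree.

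In this certificate substitute $G_j=G_j(\x)$ and $z=\pi^{2k}u$. By (\ref{gram}) and the independence of the monomials, $E$ becomes zero. We are left with
\[z\tau_1=(\pi z)^{2N}+\tau_0,\qquad\tau_0,\tau_1\in\T_{Ck}(\ba),\]
with $N$ bounded. If $\tau_1\neq0$, multiply by $\tau_1$ and take $s=\pi^k\tau_1$. If $\tau_1=0$, take $s=(\pi z)^N$, for which $4s^2u=s^2(u+1)^2+\tau_0(u-1)^2$.
\end{proof}

Products of constraints are not available in (\ref{second}) either. A second denominator removes them.

\begin{lemma}\label{products}
Let $\ba$ be a list whose length $m$ and degrees are at most $\Delta$, and let $0<\eta<H$. For $k=C(\Delta)\log(2H/\eta)$ there is a nonzero $s\in\R[\x]_k$ such that $s^2\ba^e\in\Q_k(\ba-\eta,H-\ba)$ for all $e\in\{0,1\}^m$.
\end{lemma}

\begin{proof}
Rescale so that $H=1$, and let $J=\lceil\log_2(1/\eta)\rceil$. Put
\[D(z):=\prod_{i=0}^J(z^2+4^{-i}),\qquad N(z):=D(z)\sum_{i=0}^J\frac{2^{-i}}{z^2+4^{-i}}.\]
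Both polynomials are positive on $\R$, hence sums of squares. For $z\in[\eta,1]$ we have $zN(z)/D(z)=\sum_ir_i/(1+r_i^2)$ with $r_i=2^iz$. Some $r_i$ lies in $[1,2]$, and $\sum_i\min(r_i,1/r_i)\leq4$. Thus $zN/D\in[2/5,4]$, and Markov--Luk\'acs applies to $D(zN-\frac25D)$ and $D(4D-zN)$ on $[\eta,1]$.

By Putinar's theorem, each monomial $\bw^e$ in new variables $w_1,\ldots,w_m$ lies in $\Q_l(\bw-\frac25,4-\bw)$ for some $l=l(m)$. Substitute $w_j=a_jN(a_j)/D(a_j)$ and multiply by $\prod_jD(a_j)^{2l+2}$. The result lies in $\Q_{CJ}(\ba-\eta,1-\ba)$. Multiply it by the sum of squares $\prod_{e_j=1}(ND)(a_j)\prod_{e_j=0}N(a_j)^2$. This gives $s^2\ba^e$ with $s=\prod_jN(a_j)D(a_j)^{l+1}$.
\end{proof}

\subsection{Bounding the multipliers}

The denominators obtained so far may vanish anywhere, and we have no bound on any coefficient. The following lemma deals with both difficulties.

\begin{lemma}\label{average}
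Let $0\neq S\in\Sigma_k$, $k\geq1$ and $0<r\leq1$. Some finite nonnegative combination $\bar S$ of translates $S(\cdot+\tau)$, $\|\tau\|\leq r$, satisfies
\[\bar S-1\in\Q_k(\bth),\qquad\|\bar S\|_\B\leq(Ck/r)^{2k},\qquad C=C(n).\]
\end{lemma}

\begin{proof}
Write $S=\sum_is_i^2$ with at most $(n+1)^k$ terms, and let $\Lambda=10n$. Choose $l$ and $\alpha$ that maximize $\Lambda^{|\alpha|}|\partial^\alpha s_l(0)|$. Multiplying all $s_i$ by a constant, we may assume that $\partial^\alpha s_l(0)=1$. Then $|\partial^\beta s_i(0)|\leq\Lambda^{|\alpha|-|\beta|}$ for all $i$ and $\beta$. For $\|\tau\|\leq1$ we have $|(\x+\tau)^\beta|_1\leq2^{|\beta|}$, so Taylor's formula gives
\[|s_i(\cdot+\tau)|_1\leq e^{1/5}\Lambda^k,\qquad|\partial^\alpha s_l(\cdot+\tau)-1|_1\leq e^{1/5}-1<1/4.\]

Let $w=\sum_\tau\gamma_\tau s_l(\cdot+\tau)$ be the forward difference quotient of $s_l$ of order $\alpha$ and step $r/k$. Here $\|\tau\|\leq r$ and $\Gamma:=\sum|\gamma_\tau|\leq(2k/r)^k$. The polynomial $w$ is also an average of translates of $\partial^\alpha s_l$ by vectors of norm at most $r$. So $|w-1|_1\leq1/4$, and by Lemma \ref{bounds}(a),
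\[2w^2-1=\big(1+4(w-1)\big)+2(w-1)^2\in\Q_k(\bth).\]
Put $\bar S:=2\Gamma\sum_\tau|\gamma_\tau|S(\cdot+\tau)$. By Lagrange's identity $\bar S-2w^2\in\Sigma_k$. Finally $\|\bar S\|_\B\leq2\Gamma^2(n+1)^ke^{2/5}\Lambda^{2k}$.
\end{proof}

\begin{lemma}\label{refute}
For every $\Delta$ there is $C=C(n,\Delta)$ such that the following holds for large $t$ and $1\leq d\leq t$. Let $\ba$ be a list containing $\bth$, of length and degrees at most $\Delta$, and let $q\in\R[\x]_{2d}$. Assume that the entries of $\bc:=(\ba,-q)$ satisfy $\|c_j\|_\B\leq t^\Delta$, that $t^{-\Delta}\leq\eta\leq t^{-2}$, and that
\[s^2(q-2\eta)\in\T_{\Delta d}(\ba+3\eta)\quad\mbox{for some nonzero }s\in\R[\x]_{\Delta d}.\]
Then, with $k=C(d+\log t)$, there are $\sigma_j\in\Sigma_k$ such that
\[-1-\sum_j\sigma_jc_j\in\Q_k(\bth),\qquad\|\sigma_j\|_\B\leq t^k.\]
\end{lemma}

\begin{proof}
Lemma \ref{bounds}(a), rescaled, gives $H\leq t^C$ with $H-a_j-3\eta\in\Q_\Delta(\bth+2\eta)$ for all $j$. Apply Lemma \ref{products} to $\ba+3\eta$. It shows that a nonzero square times $q-2\eta$ lies in $\Q_{k_1}(\ba+2\eta)$, where $k_1=C(d+\log t)$. In other words,
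\[\sigma_0+\sum_{j\geq1}\sigma_j\,(c_j+2\eta)=0,\qquad\sigma_j\in\Sigma_{k_1},\qquad S:=\sum_{j\geq1}\sigma_j\neq0.\]

Let $A=t^C\geq3n$ be large enough for Lemma \ref{bounds}(c) to apply to every $c_j$. Put $r=\eta/A$ and let $\|\tau\|\leq r$. The entries of $\bth(\x+\tau)+t^{-2}$ lie in $\Q_1(\bth)$ by Lemma \ref{bounds}(a). Substituting $(\x+\tau,\x)$ for $(\x,\xi)$ in Lemma \ref{bounds}(c), we obtain
\[\eta+c_j(\x+\tau)-c_j(\x)\in\Q_{Cd}(\bth).\]
Together with the identity above, translated by $\tau$, this yields
\[-\eta S(\x+\tau)-\sum_{j\geq1}\sigma_j(\x+\tau)\,c_j(\x)\in\Q_{Ck_1}(\bth).\]
Combine these relations with the weights of Lemma \ref{average}, and add $\eta(\bar S-1)$. We get $-\eta-\sum_j\bar\sigma_jc_j\in\Q_{Ck_1}(\bth)$, where $\bar\sigma_j\in\Sigma_{k_1}$ and $0\leq\bar\sigma_j\leq\bar S\leq t^{Ck_1}$ on $\B$. Divide by $\eta$.
\end{proof}

The size of a multiplier enters the final error only through its logarithm. From now on let $R:=|f|_1+1$.

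\begin{lemma}\label{cheb}
There is $C_0=C_0(n)\geq2$ such that the following holds for large $t$. Let $|\lambda|\leq R$, $k\leq t/C_0$ and $N\geq\log t$. If $\sigma\in\Sigma_k$ satisfies
\[\sigma\cdot(f-\lambda)-1\in\Q_k(\bp,\epsilon-\Phi_d),\qquad\|\sigma\|_\B\leq e^N,\]
then $f^\epsilon_{dt}\geq\lambda-C(N/t)^2$.
\end{lemma}

\begin{proof}
Let $L$ be feasible in (\ref{second}). By Lemma \ref{bounds}(b), $L(\sigma)\leq e^{CN}$ if $C_0$ is large. Put $j=\lfloor t/(4\max(1,\deg f))\rfloor$ and $\chi(z)=T_j(1-(z-\lambda)/R)$. If a univariate $\psi$ of degree at most $2j+1$ is nonnegative on $[-R,R]$, then $\psi(f)\in\Q_{t/2}(\bth)$, by Markov--Luk\'acs and Lemma \ref{bounds}(a). This applies to $2R-(z-\lambda)\chi(z)^2$, because $|\chi|\leq1$ on $[\lambda,R]$. Therefore
\[L(\chi(f)^2)\leq L\big(\sigma\,(f-\lambda)\chi(f)^2\big)\leq2R\,L(\sigma)\leq e^{CN}.\]
Let $\zeta=C_1N/t$. If $\zeta>1$ the claim follows from (\ref{trivial}). Otherwise (\ref{growth}) shows that $z-\lambda+R\zeta^2+8Re^{-2j\zeta}\chi(z)^2$ is nonnegative on $[-R,R]$. So
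\[L(f)\geq\lambda-R\zeta^2-8Re^{CN-2j\zeta}.\]
For a large constant $C_1$ the last term is at most $t^{-2}$ in absolute value.
\end{proof}

\subsection{The order of the second relaxation}

Both theorems of this subsection use the following parameters. Given a constant $\omega\geq2$, put $\delta=t^{-\omega}$. By (\ref{size}) there is $A=t^C$ that serves for $\Phi_d$ in Lemma \ref{bounds}(c) and is a Lipschitz constant of $f$ on $2\B$. Put $r=\delta/(2A)$. By the \L ojasiewicz inequality for the fixed list $\bp$, there is $\eta=t^{-C}\leq\delta/8$ such that $\{\bp+3\eta\geq0\}$ lies within distance $r$ of $\X$. For any $\lambda$, the list $\ba:=(\bp,\lambda-f)$ then satisfies
\begin{equation}\label{near}
\ba(\x)+3\eta\geq0\quad\Longrightarrow\quad\exists\,\xi\in\X:\ \|\x-\xi\|\leq r,\ \ f(\xi)<\lambda+\delta.
\end{equation}

\begin{theorem}\label{main}
There is $C$ such that for all $d$ and $t$, and every admissible $\Phi_d$,
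\[f^\epsilon_{dt}\ \geq\ v(\epsilon^+)-C\,\frac{(d+\log t)^2\log^2t}{t^2}.\]
\end{theorem}

\begin{proof}
By (\ref{trivial}) we may assume that $t$ is large. Since $v$ is semi-algebraic, we can fix $\omega\geq2$ so that $v(\epsilon+\delta)\geq v(\epsilon^+)-Ct^{-2}$. Take $\lambda=v(\epsilon+\delta)-\delta$, and in the variables $(\x,\xi,\y)$ consider the list
\[\bb:=\big(\bth(\x)+t^{-2},\ \ \bth(\xi),\ \ r^2-\|\x-\xi\|^2,\ \ \bh(\xi,\y),\ \ g(\xi,\y)-\epsilon-\delta\big).\]
The point $\xi$ in (\ref{near}) has $f(\xi)<v(\epsilon+\delta)$, and therefore $\Phi(\xi)>\epsilon+\delta$. So whenever $\ba(\x)+3\eta\geq0$, the system $\bb\geq0$ has a solution $(\xi,\y)$. With $q:=\Phi_d-\epsilon$ we have
\begin{align*}
q(\x)-2\eta={}&[\delta/2+\Phi_d(\x)-\Phi_d(\xi)]+[\Phi_d(\xi)-g(\xi,\y)]\\
&+[g(\xi,\y)-\epsilon-\delta]+[\delta/2-2\eta].
\end{align*}
This lies in $\Q_{Cd}(\bb)$ by Lemma \ref{bounds}(c) and (\ref{first}).

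Only the coefficients of $\ba+3\eta$ and $\bb$ depend on $t$. Hence Lemma \ref{descent} gives the hypothesis of Lemma \ref{refute}, with $\Delta$ independent of $d$ and $t$. Let $k=C(d+\log t)$ be as in that lemma, and let $\sigma$ be the multiplier of $\lambda-f$. Then
\[\sigma\cdot(f-\lambda)-1\in\Q_{2k}(\bp,\epsilon-\Phi_d),\qquad\|\sigma\|_\B\leq t^k.\]
If $2k\leq t/C_0$, apply Lemma \ref{cheb} with $N=k\log t$. Otherwise the claim follows from (\ref{trivial}).
\end{proof}

\begin{corollary}\label{diagonal}
Suppose that $\X$ is the closure of its interior and that $v$ is continuous at $\epsilon$, which excludes only finitely many $\epsilon$. Let the $\Phi_d$ be admissible and converge to $\Phi$ in $L_1(\mu)$. If $t=t(d)$ satisfies $t/(d\log d)\to\infty$, then $f^\epsilon_{dt}\to v(\epsilon)$.
\end{corollary}

\begin{proof}
Theorem \ref{main} gives $\liminf f^\epsilon_{dt}\geq v(\epsilon)$. For the reverse inequality we argue as in \cite{lass-sip}. For small $\zeta>0$ the set
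\[U:=\{\x\in\X:\Phi(\x)<\epsilon-\zeta,\ f(\x)<v(\epsilon-2\zeta)+\zeta\}\]
is nonempty and open in $\X$, so $\mu(U)>0$. Once $\int(\Phi_d-\Phi)\,d\mu<\zeta\mu(U)$, some point of $U$ has $\Phi_d\leq\epsilon$. Then $f^\epsilon_{dt}\leq f^\epsilon_d\leq v(\epsilon-2\zeta)+\zeta$. Let $\zeta\to0$.
\end{proof}

For slightly larger $t$, the dependence of the error on $d$ disappears. The next proof uses only the degree of $\Phi_d$ and the bound $\|\Phi_d\|_\B\leq t^C$. It therefore applies to any constraint of that degree and size.

\begin{theorem}\label{rate}
Suppose that $\X\subset{\rm int}\,\B$, and fix $0<\gamma<1$ and $\omega\geq2$. There is $C$ such that for all large $t$, all $d\leq t^{1-\gamma}$ and every admissible $\Phi_d$,
\[f^\epsilon_d\ \geq\ f^\epsilon_{dt}\ \geq\ f^{\epsilon+\delta}_d-C\,\frac{\log^4t}{t^2},\qquad\delta=t^{-\omega}.\]
\end{theorem}

\begin{proof}
Put $\lambda=\min(f_d^{\epsilon+\delta}-\delta,R)$ and $\rho=t^{-1+\gamma/2}$. Fix a compact neighborhood $Z\subset{\rm int}\,\B$ of $\X$. The point $\xi$ in (\ref{near}) now has $\Phi_d(\xi)>\epsilon+\delta$. Hence, for large $t$,
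\begin{equation}\label{margin}
\ba(\x)+3\eta\geq0\quad\Longrightarrow\quad\x\in\B\ \mbox{ and }\ \Phi_d(\x)\geq\epsilon+\delta/2.
\end{equation}

{\it Step 1: minorants of bounded degree.} Let $\z\in Z$ and let $D\geq2$ be even. By Taylor's formula $\Phi_d=P_\z+\sum_{|\beta|=D}(\x-\z)^\beta R_\beta$, where $\deg P_\z<D$ and
\[R_\beta(\x)=\frac{D}{\beta!}\int_0^1(1-\tau)^{D-1}\,\partial^\beta\Phi_d(\z+\tau(\x-\z))\,d\tau.\]
For $\x\in\B$ the point $\z+\tau(\x-\z)$ is at distance at least $c(1-\tau)$ from $\partial\B$. Bernstein's inequality gives $\|R_\beta\|_\B\leq C_Dd^D\|\Phi_d\|_\B$. By Lemma \ref{bounds}(b), $H\pm R_\beta\in\Q_{Cd}(\bth)$ for $H=C_Dd^Dt^{C_1}$, where $C_1$ does not depend on $D$.

Factor $(\x-\z)^\beta=u_1u_2$ into two monomials of degree $D/2$ in $\x-\z$. Each $\|\x-\z\|^D-u_i^2$ is a sum of squares, and
\[4u_1u_2R_\beta+2H(u_1^2+u_2^2)=(H+R_\beta)(u_1+u_2)^2+(H-R_\beta)(u_1-u_2)^2.\]
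So $\Psi_\z:=P_\z-n^DH\|\x-\z\|^D$ satisfies
\begin{equation}\label{minorant}
\Phi_d-\Psi_\z\in\Q_{Cd}(\bth).
\end{equation}
Moreover $\Phi_d-\Psi_\z\leq2n^DH\|\x-\z\|^D$ on $\B$. Since $d\rho\leq t^{-\gamma/2}$, we can fix $D$ so that, for large $t$, this bound is at most $\delta/4$ whenever $\|\x-\z\|\leq2\rho$. For $\z\in[-2,2]^n\setminus Z$, let $\Psi_\z$ be a constant $-t^C$ for which (\ref{minorant}) holds. In both cases $\|\Psi_\z\|_\B\leq t^C$.

{\it Step 2: local certificates.} Let $\pi_\z:=\rho^2-\|\x-\z\|^2$. For each $\z\in[-2,2]^n$, the polynomial $u:=\Psi_\z-\epsilon-2\eta$ is nonnegative on $\{(\ba,\pi_\z)+3\eta\geq0\}$. For $\z\in Z$ this follows from (\ref{margin}) and Step 1. For $\z\notin Z$ the set is empty when $t$ is large. Apply Lemma \ref{descent} with $\bb=(u)$, and then Lemma \ref{refute} with the constant $D$ in place of $d$. In view of (\ref{minorant}), we obtain $\sigma_\z,\sigma'_\z\in\Sigma_{C\log t}$, both at most $e^{C\log^2t}$ on $\B$, such that
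\begin{equation}\label{local}
\sigma_\z\cdot(f-\lambda)-1-\sigma'_\z\pi_\z\in\Q_{C(d+\log t)}(\bp,\epsilon-\Phi_d).
\end{equation}
The constants do not depend on $\z$.

{\it Step 3: gluing.} Let $V=9n$, so that $V-\|\x-\z\|^2\in\Q_1(\bth)$ by Lemma \ref{bounds}(a). Let $j=\lfloor c_0t\rfloor$, with $c_0>0$ to be chosen, and put
\[\chi(w):=\frac{T_j(1+(\rho^2-w)/V)}{T_j(1+\rho^2/V)},\qquad\chi_\z(\x):=\chi(\|\x-\z\|^2).\]
Then $|\chi|\leq\chi(0)=1$ on $[0,V]$. By (\ref{growth}), $\chi^2\leq\zeta:=4\exp(-ct^{\gamma/2})$ on $[\rho^2,V]$. So $V\zeta+\chi_\z^2\pi_\z\in\Q_{2j+4}(\bth)$ by Markov--Luk\'acs. Multiply this by $\sigma'_\z$ and add $\chi_\z^2$ times (\ref{local}). For large $t$ we get
\[\chi_\z^2\sigma_\z\cdot(f-\lambda)-(\chi_\z^2-V\zeta\sigma'_\z)\in\Q_{3j}(\bp,\epsilon-\Phi_d).\]
Sum over $\z$ with a product Gauss rule for Lebesgue measure on $[-2,2]^n$ that is exact in degree $4j$. This gives $\sigma\cdot(f-\lambda)-W\in\Q_{3j}(\bp,\epsilon-\Phi_d)$, where $\sigma\in\Sigma_{3j}$, $\|\sigma\|_\B\leq e^{C\log^2t}$, and
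\[\|W-w_0\|_\B\leq\zeta e^{C\log^2t},\qquad w_0:=\int_{\|\z\|\leq\rho}\chi(\|\z\|^2)^2\,d\z.\]
By Markov's inequality $\chi\geq1/2$ on $[0,c/t^2]$, so $w_0\geq ct^{-n}$. On the other hand $\zeta e^{C\log^2t}$ decays faster than any power of $t$. Lemma \ref{bounds}(b) therefore gives $W-w_0/2\in\Q_{C_2j}(\bth)$ for large $t$, where $C_2\geq3$ depends only on $n$. Choose $c_0=1/(C_0C_2)$ and apply Lemma \ref{cheb} to $2\sigma/w_0$, with $N=C\log^2t$. It gives $f^\epsilon_{dt}\geq\lambda-C\log^4t/t^2$.

This is the claim if $f_d^{\epsilon+\delta}$ is finite. Otherwise $\lambda=R$, so $f^\epsilon_{dt}>|f|_1$ for large $t$, and (\ref{second}) is infeasible.
\end{proof}

The rate in Theorem \ref{rate} cannot be improved. Take $g=\Phi_d=-1$ and $\epsilon=0$, and let $f$ and $\X$ be the example of \cite[Theorem 2.4]{blom}, scaled into ${\rm int}\,\B$. Its sum of squares bound of order $t$ has error at least $c\log^4t/t^2$, and there is no duality gap \cite{jh}.

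For a fixed inner set much less is needed. The argument is elementary: the relaxation (\ref{second}) already implies every discretization of the problem.

\begin{lemma}\label{fixed}
Suppose that $\bh$ does not depend on $\x$. For every $\lambda<v(\epsilon)$ there is $k$ such that $f^\epsilon_{dt}\geq\lambda$ for all $d$, all $t\geq d+k$ and every $\Phi_d$ satisfying (\ref{first}). In particular, Corollary \ref{diagonal} then holds under the weaker condition $t-d\to\infty$.
\end{lemma}

\begin{proof}
The open sets $\{g(\cdot,\y)>\epsilon\}$ with $\bh(\y)\geq0$ cover the compact set $\X\cap\{f\leq\lambda\}$. Choose a finite subcover, given by $\y_1,\ldots,\y_l$. By Putinar's theorem, for some $k$,
\[f-\lambda\in\Q_k\big(\bp,\ \epsilon-g(\cdot,\y_1),\ldots,\epsilon-g(\cdot,\y_l)\big).\]
Setting $\y=\y_i$ in (\ref{first}) gives $\Phi_d-g(\cdot,\y_i)\in\Q_d(\bth)$. Hence $f-\lambda\in\Q_{d+k}(\bp,\epsilon-\Phi_d)$.
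\end{proof}

\subsection{Examples}\label{examples}

Lemma \ref{fixed} fails when $\Y_\x$ moves with $\x$. In both examples below, equations stand for pairs of inequalities, $(\bth,\bh)$ is Archimedean and $\Phi$ is continuous. All hypotheses of Corollary \ref{diagonal} hold, apart from the one on $t$.

\begin{theorem}\label{lower}
{\rm (a)} There are a problem on the ball and $c>0$ with the following properties. For odd $d\geq3$ the optimal $\Phi_d$ is unique. For $0\leq\epsilon<1$ one has $v(\epsilon)=(1-\epsilon)/10$, but $f^\epsilon_{dt}\to0$ as $d\to\infty$ through odd values with $d\leq t\leq d+c\log d$.

{\rm (b)} For all integers $\kappa,\omega\geq1$ there is a problem on the box with $f^*=1/2$ and with the following property. For all large $d$ there is an admissible $\Phi_d$ such that $\int(\Phi_d-\Phi)\,d\mu=O(d^{-\omega})$ and $f^0_{dt}\leq0$ for $d\leq t\leq\kappa d$.
\end{theorem}

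\begin{proof}
(a) Let $\x=(\bu,\bw)\in\R^{97}\times\R^3$. Choi's form
\[F(\x):=\sum_{i\bmod3}\big(u_i^2w_i^2+2u_i^2w_{i+1}^2-2u_iu_{i+1}w_iw_{i+1}\big),\]
in which indices run cyclically through $1,2,3$, is nonnegative and is not a sum of squares \cite{choi}. Take $\bp=(\bth,\frac14-\|\x\|^2)$, $f=\|\x\|^2$, and
\[g=1-10\|\x\|^2+y_1^2y_2,\qquad\Y_\x=\{\y\in\R^2:y_1^2=F(\x),\ y_2^2=z\},\]
where $z:=1-\|\bu\|^2$. Then $\Phi=1-10\|\x\|^2+F\sqrt z$. As $F$ vanishes for $\bw=0$, we have $v(\epsilon)=(1-\epsilon)/10$.

{\it Step 1: the optimal polynomial.} We use the classical link between quadrature and one-sided approximation \cite{bd}. Write $\x=(\sqrt{1-z}\,\alpha,\sqrt z\,\beta)$ with $\|\alpha\|=1$ and $\|\beta\|\leq1$. Under $\mu$ the variables $z,\alpha,\beta$ are independent, and $z$ has density proportional to $z^{3/2}(1-z)^{95/2}$. Let $d=2N+1$. The Lobatto rule of degree $d$ for this density has positive weights. Its nodes are $0$, $1$ and the zeros $z_1,\ldots,z_N$ of the Jacobi polynomial $J(z):=P_N^{(97/2,\,5/2)}(2z-1)$.

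Let $P$, of degree at most $d-2$, interpolate $\sqrt z$ and its derivative at the $z_i$. Interpolating under the integral sign in $\pi\sqrt z=\int_0^\infty(\tau^{-1}-(z+\tau)^{-1})\sqrt\tau\,d\tau$ gives
\begin{equation}\label{hermite}
P(z)-\sqrt z=\frac{J(z)^2}{\pi}\int_0^\infty\frac{\sqrt\tau\,d\tau}{(z+\tau)J(-\tau)^2}\ \geq0,\qquad z\geq0.
\end{equation}
Hence $P(y_2^2)-y_2$ is a sum of squares. Put $\Phi_d:=1-10\|\x\|^2+F\,P(z)$. Then
\[\Phi_d-g=y_1^2\big(P(y_2^2)-y_2\big)+(F-y_1^2)P(z)+y_1^2\big(P(z)-P(y_2^2)\big).\]
Since $\R[\x,\y]_{2k}=\Sigma_k-\Sigma_k$ for every $k$, this proves (\ref{first}).

Let $\mu'$ be obtained from $\mu$ by replacing the law of $z$ with the Lobatto rule. The average over $(\alpha,\beta)$ of any $q\in\R[\x]_{2d}$ is a polynomial of degree at most $d$ in $z$. So every such $q\geq\Phi$ satisfies $\int q\,d\mu=\int q\,d\mu'\geq\int\Phi\,d\mu'$. Equality holds for $\Phi_d$, which is therefore optimal, and every optimal $q$ equals $\Phi$ on the support of $\mu'$. The function $\Phi$ is differentiable along each curve $\phi\mapsto(\alpha\cos\phi,\beta\sin\phi)$. On such a curve $q-\Phi_d$ is thus a trigonometric polynomial of degree at most $2d$ with $4N+4=2d+2$ double zeros. Hence $q=\Phi_d$.

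{\it Step 2: its size.} We use the following facts on Jacobi polynomials \cite{szego}:
\[\max_{[0,1]}|J|=J(1)\asymp d^{97/2},\qquad|J(0)|\asymp d^{5/2},\qquad\sum_i\frac1{z_i}=\Big|\frac{J'(0)}{J(0)}\Big|\leq Cd^2,\]
and $J=O(1)$ on compact subsets of $(0,1)$. In particular $1+\tau\leq|J(-\tau)/J(0)|\leq e^{Cd^2\tau}$ for $\tau\geq0$. Restricting the integral in (\ref{hermite}) to $\tau\leq d^{-2}$ for the lower bound, we find
\begin{equation}\label{peak}
P(1)\geq cd^{89},\qquad\max_{[0,1]}|P|\leq Cd^{92}.
\end{equation}
Also $P\to\sqrt z$ uniformly on compact subsets of $(0,1)$. So there is a fixed small box $U\subset\X$ around $(2/5,0,\ldots,0)$ on which $\Phi_d\leq-1/2$ for large $d$.

{\it Step 3: a functional that is negative on $F$.} We claim that $F+k^{-17}\notin\Q_k(\bth)$ for large $k$. Otherwise, for infinitely many $k$, we have $F+k^{-17}=\|S_0\|^2+(1-\|\x\|^2)\|S_1\|^2$ for a polynomial vector $S=(S_0,S_1)$ of degree at most $k$. On $\frac12\B$ we have $\|S\|\leq C$. Let $\tilde S$ be the Taylor polynomial of $S$ of degree $2$ at $0$, and let $r=k^{-4}$. On $r\B$ we have $\|S\|^2=F+O(r^4/k)$, and Bernstein's inequality gives $\|S-\tilde S\|\leq Ck^3r^3=Cr^2/k$. Thus $r^{-4}\|\tilde S(r\x)\|^2\to F$. Since $\Sigma_2$ is closed, $F$ is a sum of squares, a contradiction.

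Take $k=2d$. By separation and Lemma \ref{bounds}(a), there is a linear functional $L_0\geq0$ on $\Q_{2d}(\bth)$ with $L_0(1)=1$, $L_0(F)\leq-(2d)^{-17}$ and $|L_0(q)|\leq|q|_1$ for all $q\in\R[\x]_{4d}$.

{\it Step 4: a feasible point of (\ref{second}).} Define $\rho>0$ by $\rho^4P(1)L_0(F)=-1$. Then $\rho^4P(1)\leq Cd^{17}$, and $\rho\leq Cd^{-18}$ by (\ref{peak}). For large $d$ the functional $L_1(q):=L_0(q(\rho\x))$ is nonnegative on $\Q_{2d}(\bp)$. Markov's inequality and (\ref{peak}) give $|P(1-\rho^2\|\bu\|^2)-P(1)|_1\leq Cd^5\rho^2P(1)$. Therefore
\[\Phi_d(\rho\x)=\big[1+\rho^4P(1)F\big]+E,\qquad|E|_1\leq C/d.\]
The bracket is annihilated by $L_0$ and has coefficient norm at most $Cd^{17}$. For $s\in\R[\x]_{t-d}$ we have $|s(\rho\x)^2-s(0)^2|_1\leq\rho|s|_1^2$, and so
\[L_1\big(s^2(\epsilon-\Phi_d)\big)\geq-C|s|_1^2/d.\]
Let $L_2$ be the average over $U$. The orthonormal Legendre polynomials of $U$ have coefficients at most exponential in their degree, so
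\[L_2\big(s^2(\epsilon-\Phi_d)\big)\geq\tfrac12L_2(s^2)\geq e^{-C(t-d+1)}|s|_1^2.\]
Hence $L:=(1-d^{-1/2})L_1+d^{-1/2}L_2$ is feasible when $t-d\leq c\log d$, with $c$ small and $d$ large. Thus $0\leq f^\epsilon_{dt}\leq L(f)\leq\rho^2+d^{-1/2}$.

\medskip
(b) Let $m=20\kappa+3$, $\x=(\bu,\bw)\in\R^m\times\R^\omega$, $\bp=\bth$, $f=w_1$ and $g=\frac12-w_1$. The polynomial
\[F(\z):=\Big(\sum_iz_i\Big)^2+\sum_i(1-z_i^2)-\tfrac12\]
is affine in each variable. As $m$ is odd, it is at least $1/2$ at the vertices of $[-1,1]^m$, and so on the whole cube. By Putinar's theorem $F\in\Q_l((1-z_i^2)_i)$ for some $l\geq1$. Define $\Y_\x$ by $y_i=x_i^{2l}$, $i\leq n$. Then $\Phi=g$ and $f^*=1/2$.

Let $k=\lfloor d/2\rfloor$. Choose $G\in\R[\bw]_k$ with $G(0)=1$ and $\int G^2d\mu=O(d^{-\omega})$, for instance a product of normalized Legendre kernels at $0$. Put
\[\Phi_d:=g+G(\bw)^2F\big(T_k(u_1),\ldots,T_k(u_m)\big)\in\R[\x]_{2d}.\]
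Then $\int(\Phi_d-\Phi)\,d\mu=O(d^{-\omega})$. Since $1-T_k(u)^2$ is $1-u^2$ times a square, $\Phi_d-g\in\Q_{ld}(\bth)$. Inside each square of this certificate, replace $x_i^{2l}$ by $y_i$ as often as possible. The squared polynomials now have degree at most $d/2+2ln\leq d-1$. The resulting change in the certificate has degree at most $2d$ and vanishes when $y_i=x_i^{2l}$. The same replacements express it as $\sum_iq_i\,(x_i^{2l}-y_i)$ with $\deg q_i\leq2d-2l$. So (\ref{first}) holds.

By a theorem of Grigoriev \cite{grig} (see also \cite{laurent}), there is a linear functional $\Lambda$ on the functions of $\be\in\{\pm1\}^m$ such that $\Lambda(1)=1$, $\Lambda((\sum e_j)^2)=0$, and $\Lambda(q^2)\geq0$ whenever $\deg q\leq(m-1)/2=10\kappa+1$. By Cauchy--Schwarz, $\Lambda(q\sum e_j)=0$ for all such $q$. Let $\mathbb E_\be$ be the average over the $k^m$ angle vectors $\phi$ with $\exp(ik\phi_j)=e_j$ for all $j$, and define
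\[L(q):=\Lambda\big(\be\mapsto\mathbb E_\be\,q(\cos\phi,0)\big).\]

Let $\psi$ be a real trigonometric polynomial of total degree at most $t$. Write each of its frequencies as $\beta+k\beta'$ with $\beta\in(-k/2,k/2]^m$. Then $\beta'$ has at most $2t/k\leq5\kappa$ nonzero entries. On the angle vectors above, $\psi=\sum_\beta\exp(i\langle\beta,\phi\rangle)\psi_\beta(\be)$, where each $\psi_\beta$ has degree at most $5\kappa$ on $\{\pm1\}^m$. By Parseval's identity $\mathbb E_\be\psi^2=\sum_\beta|\psi_\beta(\be)|^2$. Taking $\psi=s(\cos\phi,0)$ and $\psi=s(\cos\phi,0)\sin\phi_j$ shows that $L\geq0$ on $\Q_t(\bth)$. At the points used by $\mathbb E_\be$ we have $\Phi_d=(\sum e_j)^2$, so $L(s^2\Phi_d)=0$ for $s\in\R[\x]_{t-d}$. Thus $L$ is feasible in (\ref{second}) with $\epsilon=0$, and $L(f)=0$.
\end{proof}

The dimension $100$ in (a) was chosen to keep the estimates short. In any dimension $n\geq8$, Steps 1 and 2 give $P(1)\geq cd^{\,n-11}$ and $\max_{[0,1]}|P|\leq Cd^{\,n-8}$. Evaluating at $u_1=d^{-3}$, $w_1=1/4$, with all other coordinates zero, shows that the optimal $\Phi_d$ reaches $cd^{\,n-17}$ on $\X$ for large odd $d$. So the exponent in (\ref{size}) has to grow with $n$, whereas no exponent in Theorems \ref{main} and \ref{rate} does.

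\section{Conclusion}

The two orders in Lasserre's algorithm can be increased together. A second order slightly above $d\log d$ gives the same limit as solving (\ref{surrogate}) exactly. When $\X$ lies inside the bounding set, any fixed power of $d$ above the first already gives the best error rate that is possible for fixed constraints. With a fixed inner set an additive increase over $d$ is enough, and with a moving inner set it is not.

These results are asymptotic. The constants come from Theorem \ref{psatz} and from a \L ojasiewicz inequality, and they may be very large. Two questions remain open. One is whether $t/d\to\infty$ suffices in Corollary \ref{diagonal}. The other is whether exactly optimal polynomials $\Phi_d$ can force $t-d$ to be proportional to $d$; for them we have only shown that a difference of order $\log d$ can be necessary.

\begin{thebibliography}{99}

\bibitem{bach} F. Bach, Sum-of-squares relaxations for polynomial min-max problems over simple sets, arXiv:2306.14607.

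\bibitem{bm} L. Baldi and B. Mourrain, On the effective Putinar's Positivstellensatz and moment approximation, arXiv:2111.11258.

\bibitem{blom} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L.F. Vargas and J. Vera, Optimal degree bounds for sum-of-squares representations, arXiv:2610.24638.

\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy, {\it Real Algebraic Geometry}, Springer, 1998.

\bibitem{bd} R. Bojanic and R. DeVore, On polynomials of best one sided approximation, {\it Enseign. Math.} 12 (1966), 139--164.

\bibitem{choi} M.-D. Choi, Positive semidefinite biquadratic forms, {\it Linear Algebra Appl.} 12 (1975), 95--100.

\bibitem{grig} D. Grigoriev, Complexity of Positivstellensatz proofs for the knapsack, {\it Comput. Complexity} 10 (2001), 139--154.

\bibitem{hkvz} O. Heijmans-Kuryatnikova, J.C. Vera and L.F. Zuluaga, Degree bounds for Positivstellens\"atze of general semialgebraic sets, arXiv:2605.15821.

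\bibitem{hlm} D. Henrion, A. Le Franc and V. Magron, Slow convergence of the moment-SOS hierarchy for an elementary polynomial optimization problem, arXiv:2403.08329.

\bibitem{hkn} X. Hu, I. Klep and J. Nie, Positivstellens\"atze and moment problems with universal quantifiers, arXiv:2401.12359.

\bibitem{hn} X. Hu and J. Nie, Polynomial optimization relaxations for generalized semi-infinite programs, arXiv:2303.14308.

\bibitem{jllp} V. Jeyakumar, J.B. Lasserre, G. Li and T.S. Pham, Convergent semidefinite programming relaxations for global bilevel polynomial optimization problems, {\it SIAM J. Optim.} 26 (2016), 753--780.

\bibitem{jh} C. Josz and D. Henrion, Strong duality in Lasserre's hierarchy for polynomial optimization, arXiv:1405.7334.

\bibitem{las01} J.B. Lasserre, Global optimization with polynomials and the problem of moments, {\it SIAM J. Optim.} 11 (2001), 796--817.

\bibitem{lass-param} J.B. Lasserre, A ``joint+marginal'' approach to parametric polynomial optimization, {\it SIAM J. Optim.} 20 (2010), 1995--2022.

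\bibitem{minmax} J.B. Lasserre, Min-max and robust polynomial optimization, {\it J. Global Optim.} 51 (2011), 1--10.

\bibitem{lass-sip} J.B. Lasserre, An algorithm for semi-infinite polynomial optimization, arXiv:1101.4122.

\bibitem{laurent} M. Laurent, Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope, {\it Math. Oper. Res.} 28 (2003), 871--883.

\bibitem{lpr} H. Lombardi, D. Perrucci and M.-F. Roy, An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem, {\it Mem. Amer. Math. Soc.} 263 (2020), no. 1277.

\bibitem{putinar} M. Putinar, Positive polynomials on compact semi-algebraic sets, {\it Indiana Univ. Math. J.} 42 (1993), 969--984.

\bibitem{stl} C. Schlosser, M. Tacchi and A. Lazarev, Convergence rates for the moment-SoS hierarchy, arXiv:2402.00436.

\bibitem{szego} G. Szeg\H{o}, {\it Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

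\bibitem{wg} L. Wang and F. Guo, Semidefinite relaxations for semi-infinite polynomial programming, arXiv:1306.1875.

\bibitem{zg} Y. Zhao and T. Gan, Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares, arXiv:2610.26976.

\end{thebibliography}

\end{document}
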